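# Exact Minimax Rates for Infinite Multiview Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-negative Lipschitz spectrum (NL-spectrum) of Vandermeulen (2023) describes a pdf as an infinite mixture of product densities. When the mixture weights have tails $O(k^{-\alpha})$ and the Lipschitz constants are $O(k^\beta)$, that work obtains the $L^1$ estimation rate $\tilde O(n^{-\alpha/(3\alpha+\beta+1)})$. This work determines the minimax rate, up to constant factors, for all $\alpha,\beta>0$ and every dimension $d$. Its exponent is $\min\{1/3,\alpha/(2\alpha+\theta)\}$, where $\theta=\beta+\min\{1,(d-1)\beta/2\}$, which is always a polynomial improvement. A logarithmic factor occurs exactly when $\alpha=\theta$, and its power is determined as well. One universally consistent estimator attains all of these rates without knowing the spectrum. It is also shown that a pdf has an NL-spectrum if and only if it has a lower semicontinuous version.

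## 1 Introduction

Smoothness alone does not protect a density estimator from the curse of dimensionality, but low-rank structure can. Vandermeulen and Ledent (2021) showed that a *multiview model*, a finite mixture of products of Lipschitz probability density functions (pdfs), can be estimated at rate $\tilde O(n^{-1/3})$ in any dimension. Vandermeulen (2023) extended this analysis to infinite mixtures,

$$p(x_1,\dots,x_d)=\sum_{i=1}^\infty w_i\prod_{j=1}^d p_{i,j}(x_j),\tag{1}$$

where $p_{i,j}$ is an $L_i$-Lipschitz pdf. That work proved that every almost everywhere (a.e.) continuous pdf has this form. For pdfs on the unit cube with $\sum_{i>k}w_i=O(k^{-\alpha})$ and $L_k=O(k^\beta)$, it derived the rate

$$\tilde O\big(n^{-\alpha/(3\alpha+\beta+1)}\big),\tag{2}$$

using a low-rank histogram tuned to $\alpha$ and $\beta$. No lower bound was given.

This work finds the optimal rate. The exponent in (2) reaches $1/3$ only as $\alpha\to\infty$. In contrast, the minimax rate is exactly $n^{-1/3}$ once $\alpha$ exceeds a finite threshold $\theta\le\beta+1$. Below the threshold it is $n^{-\alpha/(2\alpha+\theta)}$. At the threshold, logarithmically many scales of the spectrum contribute equally, and the rate depends on how these scales can be packed into the cube. The finite sample bound and the existence theorem of Vandermeulen (2023) are also strengthened.

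### 1.1 Related Work

Other work on optimal low-rank density estimation has concentrated on finite rank. Jain and Orlitsky (2020) studied low-rank probability matrices. Chhor, Klopp and Tsybakov (2024) obtained adaptive rates, minimax up to logarithms, for bivariate Hölder densities of rank $K$. Tang et al. (2026) gave spectral estimators and lower bounds for discrete multiview tensors. These results do not cover (1), where both the rank and the Lipschitz constants are unbounded. For that model, (2) appears to be the best published rate.

Several classical ideas are used here. The estimator is a minimum distance estimator (Yatracos, 1985; Devroye and Lugosi, 2001) with a description length penalty (Barron and Cover, 1991). Combining the inequalities of Dudley and Sudakov is standard in the study of convex hulls (see Carl, Kyrezi and Pajor, 1999). The grouping of frequencies comes from hyperbolic cross approximation (Dũng, Temlyakov and Ullrich, 2018). Lemma 6 contains a Gagliardo–Nirenberg inequality (see Brezis and Mironescu, 2018), and Lemma 7 extends the usual covering bound for the norm of a Gaussian tensor (Tomioka and Suzuki, 2014). The lower bounds use Fano's inequality in the form of Duchi and Wainwright (2013). The main new ingredients are the entropy bounds of Proposition 8 and the multiscale constructions of Section 3.4.

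## 2 Results

The results are stated here and proved in Section 3. Appendix A lists the notation, and Appendix B states the external results that are used.

Let $\mathcal D_d$ be the set of pdfs supported on $[0,1]^d$. Products $f\times g$ and $\prod_j f_j$ of functions are tensor products. Let $\mathcal F_L$ be the set of $L$-Lipschitz pdfs on $\mathbb R$ that vanish outside $[0,1]$. A triangle of area $\|f\|_\infty^2/L$ fits under any $f\in\mathcal F_L$, so $\|f\|_2^2\le\|f\|_\infty\le\sqrt L$. The set $\mathcal F_L$ is nonempty exactly when $L\ge4$, and it then contains

$$\chi(x)=\max\{0,\,2-4|x-1/2|\}.$$

Estimators are functions of $X_1,\dots,X_n\overset{iid}{\sim}p$. The letters $C,c$ denote positive constants that depend only on their subscripts. Constants hidden in $\lesssim$ and $\asymp$ may depend on $d$ and on the parameters $\alpha,\beta,A,B$ below.

### 2.1 Existence of the Non-negative Lipschitz Spectrum

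**Definition** (Vandermeulen, 2023). A pdf $p$ on $\mathbb R^d$ has *NL-spectrum* $(w,L)$ if (1) holds a.e., where $w_i\ge0$, $w_1>0$, $\sum_iw_i=1$, and each $p_{i,j}$ is an $L_i$-Lipschitz pdf on $\mathbb R$. The spectrum is *smooth* if all $p_{i,j}$ are smooth.

**Theorem 1.** *For a pdf $p$ on $\mathbb R^d$, the following are equivalent:*

1. *$p$ has an NL-spectrum;*
2. *$p$ has a smooth NL-spectrum;*
3. *$p$ is a.e. equal to a lower semicontinuous function $\mathbb R^d\to[0,\infty]$.*

An a.e. continuous pdf agrees a.e. with its lower semicontinuous envelope, so Theorem 1 contains the earlier existence theorem. The extension is strict. If $U$ is open and dense in $(0,1)^d$ with measure less than one, then the uniform pdf on $U$ has an NL-spectrum but no a.e. continuous version. The uniform pdf on $[0,1]^d\setminus U$ has no NL-spectrum.

### 2.2 Estimator Results

Theorems 2 and 3 concern the same estimator $V_n$, whose definition depends only on $n$ and $d$.

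**Theorem 2.** *There are estimators $V_n\in\mathcal D_d$, universally consistent on $\mathcal D_d$, with the following property. If $p\in\mathcal D_d$ has NL-spectrum $(w,L)$ and $0<\delta\le1$, then with probability at least $1-\delta$,*

$$\|V_n-p\|_1\le C\inf_{k\ge1}\Bigg\{\sum_{i>k}w_i+\frac{d^{2/3}}{n^{1/3}}\Big(\sum_{i\le k}\sqrt{w_iL_i}\Big)^{2/3}\Bigg\}+C\sqrt{\frac{\log(2/\delta)}n}.$$

In place of the second term in braces, the bound of Vandermeulen (2023) has terms of order

$$\frac db\sum_{i\le k}w_iL_i+\sqrt{\frac{bdk\log(4bdkn)}{n}},$$

with $b$ and $k$ chosen in advance. For every $b$ this is at least $(d^2k\sum_{i\le k}w_iL_i/n)^{1/3}$. By the Cauchy–Schwarz inequality, Theorem 2 therefore implies that bound, up to an absolute constant, for all $b$ and $k$ at once.

**Definition.** For $\alpha,\beta,A>0$ and $B\ge4$, the *polynomial NL-class* $\mathfrak V$ consists of the $p\in\mathcal D_d$ that have an NL-spectrum with $\sum_{i>k}w_i\le Ak^{-\alpha}$ and $L_k\le Bk^\beta$ for all $k\ge1$. Its minimax risk is

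$$R_n=\inf_V\sup_{p\in\mathfrak V}\mathbb E\|V-p\|_1,$$

where the infimum is over all estimators.

The following is the main result.

**Theorem 3.** *Let $d\ge1$, $\alpha,\beta,A>0$ and $B\ge4$. Put*

$$\theta=\beta+\min\Big\{1,\frac{(d-1)\beta}2\Big\},\qquad
\kappa=\begin{cases}(d+1)/6,&(d-1)\beta<2,\\ 1/2,&(d-1)\beta=2,\\ 2/3,&(d-1)\beta>2.\end{cases}$$

*Then, for $n\ge2$,*

$$R_n\asymp\sup_{p\in\mathfrak V}\mathbb E\|V_n-p\|_1\asymp
\begin{cases}n^{-\alpha/(2\alpha+\theta)},&\alpha<\theta,\\ n^{-1/3}(\log n)^\kappa,&\alpha=\theta,\\ n^{-1/3},&\alpha>\theta.\end{cases}$$

Every density covered by (2) lies in such a class, and the exponent is strictly larger than that of (2) for all parameters. For $\alpha=3$ and $\beta=1$, it rises from $3/11$ to $1/3$ in every dimension. For $\alpha=\beta=1$, it rises from $1/5$ to $2/7$ when $d=2$, and to $1/4$ when $d\ge3$. The best exponent valid in all dimensions is $\min\{1/3,\alpha/(2\alpha+\beta+1)\}$.

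The form of $\theta$ has a geometric explanation. An $L$-Lipschitz pdf needs a support of length at least of order $L^{-1/2}$. Hence only about $L^{(d-1)/2}$ components can occupy disjoint tubes parallel to one axis. The proof shows that additional components do not change the exponent.

Like the estimator behind (2), $V_n$ is not computationally efficient. The constants in Theorem 3, unlike the one in Theorem 2, depend on $d$.

## 3 Proofs

Section 3.1 proves Theorem 1. Section 3.2 develops entropy bounds, Section 3.3 turns them into estimator bounds, and Section 3.4 proves the lower bounds. Throughout, $r=d-1$.

### 3.1 Proof of Theorem 1

The argument follows the exhaustion scheme of Vandermeulen (2023), with open level sets in place of Darboux sums.

**Proof of Theorem 1.** Clearly 2 implies 1. A series of non-negative continuous functions is lower semicontinuous, so 1 implies 3.

Let $h\ge0$ be lower semicontinuous with $0<\int h<\infty$. The functions $2^{-m}\sum_{l=1}^{4^m}\mathbb 1_{\{h>l2^{-m}\}}$ lie below $h$ and converge to it pointwise. One of them therefore has integral greater than $\frac12\int h$.

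Each level set in this sum is open, so up to a null set it is a countable disjoint union of open cubes contained in it. Keep finitely many cubes, and replace the indicator of each by a product of smooth bump functions lying below it. The loss in the integral can be made arbitrarily small. This gives a finite non-negative combination $g$ of products of smooth, compactly supported pdfs with $g\le h$ everywhere and $\int g\ge\frac12\int h$.

The remainder $h-g$ is again non-negative and lower semicontinuous. Starting from a lower semicontinuous version of $p$ and iterating gives (1), in $L^1$ and a.e. If the process stops, pad the series with zero weights. Integration gives $\sum_iw_i=1$, so 3 implies 2. ∎

### 3.2 Towards the Upper Bounds

For $s\in\{1,2\}$, let $H_s(S,\varepsilon)$ be the logarithm of the least number of closed $\varepsilon$-balls in $L^s([0,1]^d)$ that cover $S$. Define

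$$\langle S\rangle_{s,q}=\sup_{\varepsilon>0}\varepsilon^qH_s(S,\varepsilon).$$

Then $H_1\le H_2$ and $\langle vS\rangle_{s,q}=v^q\langle S\rangle_{s,q}$. Let $G$ be the isonormal Gaussian process on $L^2([0,1]^d)$. The Gaussian width $\omega(S)$ is the supremum of $\mathbb E\max_{f\in S'}G(f)$ over finite $S'\subset S$. Sums of sets are Minkowski sums, and an infinite sum consists of the convergent series.

**Lemma 4.**

*(a) For countably many sets, $\langle\sum_iS_i\rangle_{s,q}\le\big(\sum_i\langle S_i\rangle_{s,q}^{1/(1+q)}\big)^{1+q}$.*

*(b) For finitely many sets, $\langle\sum_iS_i\rangle_{2,1}\le C\big(\sum_i\langle S_i\rangle_{2,1}^{2/3}\big)^{3/2}$.*

*(c) If $S$ lies in a subspace of dimension at most $D$ and $0<q\le2$, then $\langle S\rangle_{2,q}\le C_qD^{1-q/2}\omega(S)^q$.*

**Proof.** Singletons may be ignored, and the right sides may be assumed finite.

(a) Cover $S_i$ at a radius $\varepsilon_i$ proportional to $\langle S_i\rangle_{s,q}^{1/(1+q)}$, with $\sum_i\varepsilon_i=\varepsilon$, and add the centers. The entropies sum to the stated bound times $\varepsilon^{-q}$. In particular, all but finitely many covers have one ball. The series of centers converge because $\sum_i\varepsilon_i<\infty$.

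(b) Put $\Gamma_i=\langle S_i\rangle_{2,1}$, $\Gamma=\sum_i\Gamma_i^{2/3}$ and $\varepsilon_i=\varepsilon\Gamma_i^{1/3}\Gamma^{-1/2}$. Partition $S_i$ into cells using a minimal $\varepsilon_i$-cover. The logarithm of the number of ways to choose one cell from each set is at most $\sum_i\Gamma_i/\varepsilon_i=\Gamma^{3/2}/\varepsilon$.

By Dudley's inequality, a cell of $S_i$ has width at most $C\sqrt{\Gamma_i\varepsilon_i}$. A sum of chosen cells thus has width at most $C\varepsilon^{1/2}\Gamma^{3/4}$. By Sudakov's inequality, its entropy at radius $\varepsilon$ is at most $C\Gamma^{3/2}/\varepsilon$.

(c) Put $\varepsilon_0=\omega(S)/\sqrt D$. For $\varepsilon\ge\varepsilon_0$, Sudakov's inequality gives $H_2(S,\varepsilon)\le CD(\varepsilon_0/\varepsilon)^2$. For $\varepsilon<\varepsilon_0$, refining an $\varepsilon_0$-cover gives $H_2(S,\varepsilon)\le CD+D\log(3\varepsilon_0/\varepsilon)$. Both bounds are at most $C_qD(\varepsilon_0/\varepsilon)^q$. ∎

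Define the class of finite mixtures

$$\mathcal M(K,L)=\Big\{\sum_{i=1}^Kw_i\prod_{j=1}^df_{i,j}\ \Big|\ w_i\ge0,\ \sum_iw_i\le1,\ f_{i,j}\in\mathcal F_L\Big\}.$$

**Lemma 5.** *$\langle\mathcal M(K,L)\rangle_{1,1}\le Cd^2KL$ and $\langle\mathcal M(1,L)\rangle_{2,1}\le C_dL^{1+r/4}$.*

**Proof.** For the first bound only $\varepsilon<1$ matters. Cover the weights in $\ell^1$ at radius $\varepsilon/2$ with at most $(6/\varepsilon)^K$ points. Approximate each of the $dK$ factors within $\varepsilon/(2d)$, using a net in $\mathcal F_L$ from (E1). A telescoping sum shows that the total error is at most $\varepsilon$.

For the second bound, absorb the weight into the first factor. All factors have $L^2$ norm at most $L^{1/4}$, so it suffices to apply (E1) to each at radius $\varepsilon/(dL^{r/4})$. ∎

The next two lemmas lead to bounds that do not depend on $K$. On $L^2([0,1])$, let $\Delta_0$ be the projection onto constants. For $m\ge1$, let $\Delta_m$ be the projection onto Fourier frequencies $2^{m-1}\le|k|<2^m$. The range of $\Delta_m$ has dimension $2^m$. Write $a_m(f)=\|\Delta_mf\|_2$.

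**Lemma 6.** *If $f\in\mathcal F_L$, then*

$$a_m(f)^2\le2^m,\qquad\sum_{m\ge0}2^ma_m(f)^2\le L,\qquad\sum_{m\ge0}4^ma_m(f)^2\le L^2.$$

**Proof.** The first bound follows from $|\hat f_k|\le1$. The periodic extension of $f$ is $L$-Lipschitz, so Parseval's identity bounds the third sum by $1+L^2/\pi^2\le L^2$. Since the extension is non-negative,

$$|f(x+t)-f(x)|^2\le\min\{f(x),L|t|\}^2+\min\{f(x+t),L|t|\}^2.$$

Also $\int_{\mathbb R}\min\{y,L|t|\}^2t^{-2}dt=4Ly$ for $y\ge0$. Therefore

$$4\pi^2\sum_k|k||\hat f_k|^2=\int_{\mathbb R}\int_0^1\frac{|f(x+t)-f(x)|^2}{t^2}\,dx\,dt\le8L.$$

The second sum is thus at most $1+4L/\pi^2$, which is at most $L$ because $L\ge4$. ∎

For $\mathbf m\in\{0,1,\dots\}^d$, put $|\mathbf m|=\sum_jm_j$ and $P_{\mathbf m}=\Delta_{m_1}\otimes\dots\otimes\Delta_{m_d}$. For a set $I$ of indices, put $P_I=\sum_{\mathbf m\in I}P_{\mathbf m}$ and $I[m]=\{\mathbf m\in I\mid\max_jm_j=m\}$.

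**Lemma 7.** *There is a random variable $Z\ge0$ with $\mathbb EZ\le C_d$ such that, for all products $f=\prod_jf_j$ of $L^2$ functions and all finite $I$,*

$$G(P_If)\le Z\sum_{m\ge0}2^{m/2}\|P_{I[m]}f\|_2.$$

**Proof.** On trigonometric polynomials, realize $G$ as a linear functional with independent Gaussian coefficients. Let $U_m$ be the set of functions

$$\sum_{\mathbf m\in\{0,\dots,m\}^d}z_{\mathbf m}\prod_{j=1}^du_{j,m_j},$$

where $\|z\|_2\le1$ and $u_{j,l}$ lies in the unit ball of the range of $\Delta_l$. Then $U_m$ lies in the unit ball of $L^2$, and $P_{I[m]}f\in\|P_{I[m]}f\|_2\,U_m$.

Moving $z$ and every $u_{j,l}$ by at most $\eta$ within their balls moves the function by at most $(d+1)\eta$, because terms with different $\mathbf m$ are orthogonal. The total dimension of the parameters is at most $(m+1)^d+d2^{m+1}\le C_d2^m$. Hence $H_2(U_m,\eta)\le C_d2^m\log(3(d+1)/\eta)$ for $\eta\le1$.

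Let $Z_m=\sup_{U_m}G$. Dudley's inequality gives $\mathbb EZ_m\le C_d2^{m/2}$, and $\operatorname{Var}Z_m\le1$ by (E2). The variable $Z=\sup_m2^{-m/2}Z_m$ then satisfies

$$\mathbb EZ\le C_d+\sum_m2^{-m/2}\,\mathbb E|Z_m-\mathbb EZ_m|\le C_d+4.\qquad∎$$

Let $\mathcal S(L,\Lambda)$ be the set of finite sums $\sum_iw_i\prod_jf_{i,j}$ with $w_i\ge0$, $f_{i,j}\in\mathcal F_{L_i}$, $L_i\le L$ and $\sum_iw_iL_i^{(d+1)/2}\le\Lambda$.

**Proposition 8.** *For all $K\ge1$, $L\ge4$, $\Lambda>0$ and $1<q<2$:*

*(a) $\langle\mathcal M(K,L)\rangle_{2,q}\le C_{d,q}L^{(d+1)/2}$;*

*(b) $\langle\mathcal S(L,\Lambda)\rangle_{2,1}\le C_d\Lambda(\log L)^{r/2}$.*

**Proof.** Partition the indices $\mathbf m$ according to the first coordinate at which the maximum occurs. By Lemma 4(a) and symmetry, it suffices to bound the image of each class under $P_I$, where $m_1=\max_jm_j$ for all $\mathbf m\in I$.

(a) By Lemma 6, every $f\in\mathcal F_L$ satisfies

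$$a_m(f)\le\bar a_m:=\min\{2^{m/2},\,(L2^{-m})^{1/2},\,L2^{-m}\}.$$

For $\mathbf m\in I$, Lemma 7 and linearity give $\omega(P_{\mathbf m}\mathcal M(K,L))\le C_d2^{m_1/2}\prod_j\bar a_{m_j}$. Lemma 4(c) with $D=2^{|\mathbf m|}$ yields

$$\langle P_{\mathbf m}\mathcal M(K,L)\rangle_{2,q}\le C_{d,q}\,2^{m_1}\bar a_{m_1}^q\prod_{j\ge2}2^{m_j(1-q/2)}\bar a_{m_j}^q.$$

With $x=2^{m_1}/L$ and $y_j=2^{m_j}/\sqrt L$, the right side is at most

$$C_{d,q}\,L^{1+r/2}\min\{x^{1-q/2},x^{1-q}\}\prod_{j\ge2}\min\{y_j,y_j^{1-q}\}.$$

Since $1<q<2$, each minimum decays geometrically as its argument moves dyadically away from $1$. The $1/(1+q)$ powers of these minima are therefore summable uniformly in $L$, and Lemma 4(a) proves (a).

(b) Write $\mathcal S=\mathcal S(L,\Lambda)$, $\ell=\lceil\log_2L\rceil$ and $\mathbf m'=(m_2,\dots,m_d)$. Let $\mathcal A_0=\{0,\dots,\ell\}^r$, and let $\mathcal A_h=\{\mathbf m'\mid\max\mathbf m'=\ell+h\}$ for $h\ge1$. When $d=1$, there is only $\mathcal A_0$, which contains the empty index. In all cases $|\mathcal A_h|\le N_h:=(\ell+h+1)^r$.

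Consider a component $f=\prod_jf_j$ with $f_j\in\mathcal F_{L_i}$. Lemma 6 gives $2^{\ell+h}a_{\ell+h}(f_j)^2\le L_i^22^{-\ell-h}\le L_i2^{-h}$. Together with the second bound of that lemma, this shows

$$\sum_{\mathbf m'\in\mathcal A_h}\prod_{j\ge2}2^{m_j}a_{m_j}(f_j)^2\le d\,2^{-h}L_i^r.$$

Let $I_{h,\rho}=\{\mathbf m\in I\mid\mathbf m'\in\mathcal A_h,\ |\mathbf m|=\rho\}$. By the Cauchy–Schwarz inequality and the third bound of Lemma 6,

$$\begin{aligned}\sum_m2^{m/2}\|P_{I_{h,\rho}[m]}f\|_2&\le2^{-\rho/2}\sum_m2^ma_m(f_1)\Bigg(\sum_{\substack{\mathbf m'\in\mathcal A_h\\|\mathbf m'|=\rho-m}}\prod_{j\ge2}2^{m_j}a_{m_j}(f_j)^2\Bigg)^{1/2}\\&\le\sqrt d\;2^{-(\rho+h)/2}L_i^{(d+1)/2}.\end{aligned}$$

Put $\Lambda_h=\Lambda2^{-h/2}$. By Lemma 7 and linearity, $S_{h,\rho}=P_{I_{h,\rho}}\mathcal S$ has width at most $C_d\Lambda_h2^{-\rho/2}$. It lies in a subspace of dimension at most $2^\rho N_h$.

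Fix $h$ and $\varepsilon>0$, and put

$$E=\Lambda_h\sqrt{N_h}/\varepsilon,\qquad x_\rho=2^\rho N_h/E,\qquad\varepsilon_\rho=c\,\varepsilon\min\{x_\rho,1/x_\rho\}^{1/4},$$

with $c$ small enough that $\sum_\rho\varepsilon_\rho\le\varepsilon$. The dimension bound is $Ex_\rho$, and the squared width is at most $C_d\varepsilon^2E/x_\rho$. Apply Lemma 4(c) with $q=1/2$ when $x_\rho\le1$, and with $q=2$ otherwise. This gives

$$H_2(S_{h,\rho},\varepsilon_\rho)\le C_dE\min\{x_\rho^{3/8},x_\rho^{-1/2}\}.$$

The sum over $\rho$ is at most $C_dE$. Adding the covers as in Lemma 4(a) shows that

$$\Big\langle\sum_\rho S_{h,\rho}\Big\rangle_{2,1}\le C_d\Lambda2^{-h/2}(\ell+h+1)^{r/2}.$$

Applying Lemma 4(a) to the sum over $h$ proves (b). ∎

### 3.3 Proofs of Estimator Bounds and Rates

A *profile* $\pi$ is a finite list of triples $(v_j,K_j,\bar L_j)$ of integer powers of two, where $v_j\le1$ is non-increasing, $K_j\ge1$ and $\bar L_j\ge4$. Define

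$$\mathcal P_\pi=\sum_jv_j\mathcal M(K_j,\bar L_j),\qquad|\pi|=\max_j\log_2\frac1{v_j}+\sum_j\big(\log_2K_j+\log_2\bar L_j+4\big).$$

The empty profile has $\mathcal P_\pi=\{0\}$ and $|\pi|=0$. Writing the maximum as a sum of non-negative increments shows that $\sum_\pi2^{-|\pi|}\le\sum_{J\ge0}(2^3/2^4)^J=2$.

**Lemma 9.** *There is an estimator $V_n\in\mathcal D_d$ with the following property. For every $p\in\mathcal D_d$ and $0<\delta\le1$, with probability at least $1-\delta$, all profiles $\pi$ and all $0<\varepsilon\le1$ satisfy*

$$\|V_n-p\|_1\le C\Bigg(\inf_{f\in\mathcal P_\pi}\|f-p\|_1+\varepsilon+\sqrt{\frac{H_1(\mathcal P_\pi,\varepsilon)+|\pi|+\log(2/\varepsilon)+\log(2/\delta)}n}\Bigg).$$

**Proof.** For each $\pi$ and integer $i\ge0$, fix a minimal $2^{-i}$-cover of $\mathcal P_\pi$ in $L^1$. Assign its centers the length $H_1(\mathcal P_\pi,2^{-i})+|\pi|+i+2$. List all centers as $q_1,q_2,\dots$, with lengths $\lambda_1,\lambda_2,\dots$. Then $\sum_ae^{-\lambda_a}\le1$.

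Put $\xi_a=\sqrt{\lambda_a/(2n)}$ and $Y_{ab}=\{q_a>q_b\}$, and let $\mu_n$ be the empirical measure. Define

$$\Phi(a)=\sup_b\Big\{\max_{Y\in\{Y_{ab},Y_{ba}\}}\Big|\int_Yq_a-\mu_n(Y)\Big|-\xi_b\Big\}.$$

Let $\hat a$ be the first index that minimizes the non-negative quantity $\Phi(a)+\xi_a$ to within $1/n$. Let $V_n$ be the normalized positive part of $q_{\hat a}$, or the uniform pdf if that part vanishes. In either case $\|V_n-p\|_1\le2\|q_{\hat a}-p\|_1$.

Put $t=\sqrt{\log(2/\delta)/(2n)}$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,

$$\Big|\mu_n(Y_{ab})-\int_{Y_{ab}}p\Big|\le\xi_a+\xi_b+t\quad\text{for all }a,b.$$

On this event $\Phi(a)\le\|q_a-p\|_1+\xi_a+t$ for every $a$. Integrating $q_{\hat a}-q_a$ over $Y_{\hat aa}$ and $Y_{a\hat a}$ gives

$$\|q_{\hat a}-q_a\|_1\le2\big(\Phi(\hat a)+\xi_a+\Phi(a)+\xi_{\hat a}\big)\le4\|q_a-p\|_1+8\xi_a+4t+2/n.$$

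To finish, take $q_a$ nearest to $p$ in the cover of $\mathcal P_\pi$ with $\varepsilon\le2^{-i}<2\varepsilon$. ∎

**Proof of Theorem 2.** Histograms are dense in $\mathcal D_d$, and each is an $L^1$ limit of finite mixtures of products of Lipschitz pdfs. Lemma 9 therefore gives universal consistency.

For the bound, note that components of positive weight are supported on the cube. Fix $k$, and put

$$\Gamma=\Big(\sum_{i\le k}\sqrt{w_iL_i}\Big)^2,\qquad\varepsilon=(d^2\Gamma/n)^{1/3}.$$

The error never exceeds $2$, so assume $\varepsilon\le1$ and $\sum_{i>k}w_i\le1/2$. Then $\Gamma\ge2$.

Discard the indices $i\le k$ with $w_i\le\varepsilon\sqrt{w_iL_i/\Gamma}$. Their total weight is at most $\varepsilon$. Each remaining index satisfies $1/w_i\le\Gamma/\varepsilon^2$ and $L_i\le\sqrt{w_iL_i\Gamma}/\varepsilon$, so the remaining $L_i$ sum to at most $\Gamma/\varepsilon$.

Round the remaining $w_i$ and $L_i$ up to powers of two, sort by weight, and set all $K_j=1$. The resulting profile has $|\pi|\le C\Gamma/\varepsilon$, and $\mathcal P_\pi$ is within $\varepsilon+\sum_{i>k}w_i$ of $p$. Lemmas 4(a) and 5 give

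$$H_1(\mathcal P_\pi,\varepsilon)\le Cd^2\Gamma/\varepsilon=Cn\varepsilon^2.$$

The claim follows from Lemma 9, whose event does not depend on $k$. ∎

**Proof of Theorem 3, upper bound.** Let $\varepsilon$ be the claimed rate. It suffices to treat large $n$. Put $J=\lceil\alpha^{-1}\log_2(1/\varepsilon)\rceil\asymp\log n$.

Group the components of $p\in\mathfrak V$ by $2^j\le i<2^{j+1}$, for $0\le j\le J$. The omitted weight is $\lesssim\varepsilon$. Hence every $p\in\mathfrak V$ is within $O(\varepsilon)$ of

$$\mathcal P_\pi=\sum_{j=0}^Jv_j\mathcal M(2^j,\bar L_j),\qquad v_j\asymp2^{-\alpha j},\quad\bar L_j\asymp2^{\beta j},$$

where $|\pi|\lesssim J^2\lesssim n\varepsilon^2$. After integrating the tail bound of Lemma 9, it remains to show $H_1(\mathcal P_\pi,\varepsilon)\lesssim n\varepsilon^2$. This amounts to

$$H_1(\mathcal P_\pi,\varepsilon)\lesssim\begin{cases}\varepsilon^{-\theta/\alpha},&\alpha<\theta,\\J^{3\kappa}/\varepsilon,&\alpha=\theta,\\1/\varepsilon,&\alpha>\theta.\end{cases}\tag{3}$$

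**Case $r\beta\ge2$.** Here $\theta=\beta+1$. Lemmas 4(a) and 5 give

$$\langle\mathcal P_\pi\rangle_{1,1}\lesssim\Big(\sum_{j\le J}2^{j(\theta-\alpha)/2}\Big)^2.$$

This proves (3) unless $r\beta=2$ and $\alpha=\theta$.

In that remaining case, split each weight $w_i$ in an element of $\mathcal M(K,L)$ into $\lceil Kw_i\rceil$ equal parts. This places $\mathcal M(K,L)$ inside a sum of $2K$ copies of $K^{-1}\mathcal M(1,L)$. By Lemma 5,

$$\langle v_j2^{-j}\mathcal M(1,\bar L_j)\rangle_{2,1}\lesssim2^{j(-\alpha-1+\beta+r\beta/4)}=2^{-3j/2}.$$

Lemma 4(b) now gives $\langle\mathcal P_\pi\rangle_{2,1}\lesssim\big(\sum_{j\le J}2^{j+1}2^{-j}\big)^{3/2}\lesssim J^{3/2}$, as required.

**Case $r\beta<2$.** Here $\theta=(d+1)\beta/2$. If $\alpha>\theta$, Proposition 8(b) and Lemma 4(a) give

$$\langle\mathcal P_\pi\rangle_{2,1}\lesssim\Big(\sum_j2^{j(\theta-\alpha)/2}(j+1)^{r/4}\Big)^2\lesssim1.$$

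If $\alpha=\theta$, then $\mathcal P_\pi\subset\mathcal S(\max_j\bar L_j,\Lambda)$ with $\Lambda\lesssim J$. Proposition 8(b) gives $\langle\mathcal P_\pi\rangle_{2,1}\lesssim J^{1+r/2}=J^{3\kappa}$.

If $\alpha<\theta$, fix $1<q<\min\{2,\theta/\alpha\}$. Proposition 8(a) and Lemma 4(a) give

$$H_2(\mathcal P_\pi,\varepsilon)\lesssim\varepsilon^{-q}\Big(\sum_{j\le J}2^{j(\theta-q\alpha)/(1+q)}\Big)^{1+q}\lesssim\varepsilon^{-q}2^{J(\theta-q\alpha)}\lesssim\varepsilon^{-\theta/\alpha}.\qquad∎$$

### 3.4 Proofs of Lower Bounds

Let $Q=[1/4,3/4]^d$. The first lemma reduces the problem to constructing orthogonal perturbations, whose supports may overlap.

**Lemma 10.** *Let $F_1,\dots,F_M$ be orthogonal, supported on $Q$, and of common $L^2$ norm $\nu>0$. Suppose that for every $\sigma\in\{\pm1\}^M$, the function $p_\sigma=p_0+\sum_a\sigma_aF_a$ lies in $\mathfrak V$ and is at least $1/2$ on $Q$. If, for some $\gamma>0$,*

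$$\Psi:=\int\Big(\sum_aF_a^2\Big)^{1/2}\ge\gamma\nu\sqrt M,\qquad n\nu^2\le c\gamma^2,\qquad M\ge C\gamma^{-2},$$

*then $R_n\ge\Psi/4$.*

**Proof.** Let $\sigma$ be uniform and fix $g\in L^1$. The map $\sigma\mapsto\|p_\sigma-g\|_1$ is convex and $\nu$-Lipschitz on $\mathbb R^M$. Pairing $\sigma$ with $-\sigma$ and using Khintchine's inequality shows that its mean is at least $\mathbb E\|\sum_a\sigma_aF_a\|_1\ge\Psi/\sqrt2$. Talagrand's inequality then gives

$$\mathbb P(\|p_\sigma-g\|_1\le\Psi/2)\le2e^{-c'\gamma^2M}\tag{4}$$

for an absolute constant $c'>0$.

The average $p_0$ of the $p_\sigma$ is a pdf, and $\mathrm{KL}(p_\sigma\|p_0)\le\int_Q(p_\sigma-p_0)^2/p_0\le2M\nu^2$. Compare the joint law of $\sigma$ and a sample from $p_\sigma$ with the law of $\sigma$ and an independent sample from $p_0$. Their divergence is at most $2nM\nu^2$.

For any estimator $V$, (4) bounds the probability of $\{\|V-p_\sigma\|_1\le\Psi/2\}$ under the second law. By (E4), its probability under the first law is at most

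$$\frac{2nM\nu^2+\log2}{c'\gamma^2M-\log2}\le\frac12.\qquad∎$$

The perturbations are built from one function. Let $\psi$ vanish outside $[0,1]$ and linearly interpolate the values $0,-\frac12,1,-\frac12,0$ at $0,\frac14,\frac12,\frac34,1$. It is $6$-Lipschitz, bounded by one, and orthogonal to affine functions. For $m\ge1$, put

$$\psi_{m,t}(x)=\psi(4^mx-t),\qquad t\in T_m=\{4^{m-1},\dots,3\cdot4^{m-1}-1\}.$$

These functions are supported on $[1/4,3/4]$. They are mutually orthogonal, since a coarser one is affine on the support of a finer one.

For integers $1\le u\le m<2u$, divide $T_m$ into sets of size $16^{m-u}$. To the functions in each set apply a normalized Hadamard matrix, which is orthogonal with entries $\pm4^{u-m}$. Call the resulting functions $\phi^u_{m,t}$, $t\in T_m$, with $\phi^u_{u,t}=\psi_{u,t}$. They are orthogonal and have the same span and $L^2$ norms as the $\psi_{m,t}$. Moreover,

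$$\sum_t(\phi^u_{m,t})^2=\sum_t\psi_{m,t}^2,\qquad\|4^u\phi^u_{m,t}\|_1\le1,\qquad\operatorname{Lip}(4^u\phi^u_{m,t})\le6\cdot16^u.\tag{5}$$

A *block* of amplitude $\tau$ is specified by $u\ge1$, an index $\mathbf m$ with $m_1\ge1$ and $u\le m_j<2u$ for $j\ge2$, and a nonempty set $T\subset\prod_{j\ge2}T_{m_j}$. It consists of the functions

$$F_{s,\mathbf t}=\tau\,\psi_{m_1,s}\times\prod_{j\ge2}\phi^u_{m_j,t_j},\qquad s\in T_{m_1},\ \mathbf t\in T.$$

The block is *full* if $T$ is the whole product. When $d=1$, $|T|=1$. Functions within a block are orthogonal, as are blocks with different $\mathbf m$. The next lemma gives the cost of including a block in a mixture.

**Lemma 11.** *Given a block and $L\ge24\cdot16^u$, put*

$$w=\tau|T|4^{-ur}\max\{1,\,24\cdot4^{m_1}/L\}.\tag{6}$$

*There is a function $F_0$ such that, for all signs $\sigma$, the function $F_0+\sum\sigma_{s,\mathbf t}F_{s,\mathbf t}$ is a non-negative combination, of total weight $w$, of $2^r|T|$ products of elements of $\mathcal F_L$.*

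**Proof.** Fix $\mathbf t\in T$ and define

$$g_1=\frac{\tau|T|}{w4^{ur}}\sum_s\sigma_{s,\mathbf t}\psi_{m_1,s},\qquad h_1=\chi,$$

$$g_j=4^u\phi^u_{m_j,t_j},\qquad h_j=|g_j|+(1-\|g_j\|_1)\chi\qquad(j\ge2).$$

By (5) and (6), each $g_j$ is $L/4$-Lipschitz and satisfies $|g_j|\le h_j$. For $j=1$ this uses $\chi\ge1$ on $[1/4,3/4]$. Each $g_j$ also has integral zero. Thus $h_j\pm g_j$ are pdfs with Lipschitz constant at most $L/2+4\le L$. Expanding the product gives

$$2^{-r}\sum_{\substack{\epsilon\in\{\pm1\}^d\\\epsilon_1\cdots\epsilon_d=1}}\prod_j(h_j+\epsilon_jg_j)=\prod_jh_j+\prod_jg_j.$$

Multiply by $w/|T|$ and sum over $\mathbf t$. The terms $\prod_jg_j$ give $\sum\sigma_{s,\mathbf t}F_{s,\mathbf t}$, and the terms $\prod_jh_j$ do not depend on $\sigma$. ∎

**Lemma 12.** *Let $c_*=\min\{A,1/2\}2^{-\alpha}(1-2^{-\alpha})$, and let finitely many positive integers satisfy $k_{\ell+1}\ge2k_\ell$. For each $\ell$, take a group of at most $k_\ell$ products of elements of $\mathcal F_{Bk_\ell^\beta}$, with non-negative weights totaling at most $c_*k_\ell^{-\alpha}$. Giving the remaining weight to $\chi^{\times d}$ produces an element of $\mathfrak V$ that is at least $1/2$ on $Q$.*

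**Proof.** Place $\chi^{\times d}$ in position one and group $\ell$ in positions $k_\ell+1,\dots,2k_\ell$. Fill unused positions with $\chi^{\times d}$ at weight zero. The Lipschitz constraints hold, and for $k\ge1$,

$$\sum_{i>k}w_i\le\sum_{\ell:\,2k_\ell>k}c_*k_\ell^{-\alpha}\le\min\{A,1/2\}k^{-\alpha}.$$

In particular $w_1\ge1/2$. ∎

**Proof of Theorem 3, lower bound.** Since $R_n$ is non-increasing, it suffices to treat large $n$. In each construction below, all blocks share the value $D=4^{|\mathbf m|}$, which tends to infinity. They also share the amplitude

$$\tau=c_0\sqrt{D/n},$$

where $c_0$ is a small constant chosen last. Their functions then have a common norm $\nu$ with $\nu^2\le\tau^2/D=c_0^2/n$.

The blocks will form $N$ *layers*. A layer is either a full block or a union of blocks consisting of $2^{-d}D$ functions whose supports have disjoint interiors. In both cases it has $2^{-d}D$ functions. By (5), the square root of their sum of squares has integral $\gamma\tau$, where $\gamma=(\|\psi\|_1/2)^d$. The Cauchy–Schwarz inequality over the layers gives

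$$\Psi\ge\gamma\tau\sqrt N\ge\gamma\nu\sqrt M.$$

It remains to sort the blocks into groups that satisfy Lemmas 11 and 12 with $L=Bk_\ell^\beta$. It suffices to bound each group's weight by a constant times $c_0k_\ell^{-\alpha}$, with the constant independent of $c_0$. Taking $c_0$ small and applying Lemma 10 then gives

$$R_n\gtrsim\sqrt{ND/n}.\tag{7}$$

**Case $\alpha>\theta$.** Take one full block with $u=m_2=\dots=m_d=1$ and $D\asymp n^{1/3}$. Use one group, with a fixed $k$ such that $k\ge4^r$ and $Bk^\beta\ge384$. By (6), its weight is $\lesssim\tau D\lesssim c_0$. Thus (7) gives $n^{-1/3}$.

**Case $\alpha<\theta$.** Use one group with $k=\lceil n^{1/(2\alpha+\theta)}\rceil$. Let $u$ be the largest integer with $24\cdot16^u\le Bk^\beta$ and $4^{ur}\le k$, so that $4^{ur}\asymp k^{\theta-\beta}$. Take one full block with $m_j=u$ for $j\ge2$ and $4^{m_1}\asymp k^\beta$. Then $D\asymp k^\theta$. The block uses $4^{ur}\le k$ products, and its weight is $\lesssim\tau\asymp c_0k^{-\alpha}$. Thus (7) gives $n^{-\alpha/(2\alpha+\theta)}$.

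**Case $\alpha=\theta$.** Fix an integer $b\ge1$, large enough that $r(1+2/b)\le2/\beta$ if $r\beta<2$. Let $J$ be a power of two with $\frac12\eta\log n<J\le\eta\log n$, where $\eta>0$ is a small constant. In each subcase, $X$ will be a fixed power of $J$, and $D$ will be a power of four with $D\asymp(nX^2)^{1/3}$. Then $\tau D\asymp c_0X$, and (7) becomes

$$R_n\gtrsim\sqrt N\,(X/n)^{1/3}.\tag{8}$$

Below, $m_1$ is determined by $4^{|\mathbf m|}=D$. The numbers $L$ and $4^{m_j}$, $j\ge2$, are at most $e^{O(J)}$, with a constant independent of $\eta$. For small $\eta$ and large $n$, it follows that $4^{m_1}\ge L$. By (6), a block containing a fraction $\zeta$ of the possible indices $\mathbf t$ then needs weight

$$w\lesssim\frac{c_0\,\zeta X}{4^{ur}L}.\tag{9}$$

*Subcase $d=1$.* Take $X=J$ and one block with $u=1$, so $N=1$. Write it as the sum of $J$ copies of amplitude $\tau/J$, all with the same signs. Assign one copy to each group $k_\ell=2^\ell$, $J<\ell\le2J$. Its weight is $\lesssim c_0X/(JL)\lesssim c_0k_\ell^{-\beta}$, and $\beta=\alpha$. Now (8) gives $n^{-1/3}J^{1/3}$.

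In the other subcases $d\ge2$, and there is one group for each integer $u$ with $bJ<u\le(b+1)J$.

*Subcase $r\beta>2$.* Take $X=J^2$ and $k_u=4^{ur}/J$. These are integers with $k_{u+1}\ge2k_u$. Since $r\beta>2$ and $u>J$, the condition $Bk_u^\beta\ge24\cdot16^u$ holds for large $n$.

Divide $[1/4,3/4]$ into $J$ equal intervals and assign one to each $u$. Group $u$ has one block with $m_j=u$ for $j\ge2$, in which $t_2$ is restricted so that $\psi_{u,t_2}$ is supported in the assigned interval. Then $\zeta=1/J$, and the block uses exactly $k_u$ products. By (9), its weight is $\lesssim c_0k_u^{-1-\beta}=c_0k_u^{-\alpha}$. Together the blocks form one layer, so (8) gives $n^{-1/3}J^{2/3}$.

In the last two subcases, put $k_u=\lceil(24\cdot16^u)^{1/\beta}\rceil$. Since $r\beta\le2$ and $\alpha=\beta(1+r/2)$,

$$k_{u+1}\ge2k_u,\qquad L=Bk_u^\beta\ge24\cdot16^u,\qquad4^{ur}L\asymp k_u^\alpha.$$

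*Subcase $r\beta=2$.* Take $X=1$. Group $u$ has one full block with $m_j=u$ for $j\ge2$. It uses $4^{ur}\le k_u$ products, and its weight is $\lesssim c_0k_u^{-\alpha}$ by (9). There are $N=J$ layers, so (8) gives $n^{-1/3}J^{1/2}$.

*Subcase $0<r\beta<2$.* Take $X=J^{1-r}$. Group $u$ has the $J^{r-1}$ full blocks with $m_2=u$ and $u\le m_j<u+J$ for $j\ge3$. The indices $\mathbf m$ are distinct across all groups, and $m_j<2u$ for $j\ge2$. The number of products in group $u$ is at most

$$J^{r-1}4^{r(u+J)}\le4^{ur(1+2/b)}\le4^{2u/\beta}\le k_u.$$

By (9), its total weight is $\lesssim c_0J^{r-1}Xk_u^{-\alpha}=c_0k_u^{-\alpha}$. There are $N=J^r$ layers, so (8) gives

$$n^{-1/3}J^{r/2+(1-r)/3}=n^{-1/3}J^{(d+1)/6}.$$

Since $J\asymp\log n$, every subcase gives $n^{-1/3}(\log n)^\kappa$. ∎

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $r$ | $d-1$ |
| $\mathcal D_d$ | pdfs supported on $[0,1]^d$ |
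| $\mathcal F_L$ | $L$-Lipschitz pdfs vanishing outside $[0,1]$ |
| $\chi$ | triangular pdf on $[0,1]$ |
| $\mathfrak V$, $R_n$ | polynomial NL-class and its minimax risk |
| $\mathcal M(K,L)$ | $K$-term mixtures of products from $\mathcal F_L$, with mass at most one |
| $H_s(S,\varepsilon)$ | metric entropy in $L^s$ |
| $\langle S\rangle_{s,q}$ | $\sup_{\varepsilon>0}\varepsilon^qH_s(S,\varepsilon)$ |
| $\omega(S)$ | Gaussian width |

## Appendix B. External Results

The first statement in (E1) is due to Kolmogorov and Tikhomirov (1959). For the others, see Vershynin (2018) and Boucheron, Lugosi and Massart (2013).

**(E1) Covering bounds.** For every $\eta>0$, any set of $L$-Lipschitz functions on $[0,1]$ that vanish at zero contains a sup-norm $\eta$-net of size at most $e^{CL/\eta}$. For $\eta\le1$, any subset of the unit ball of a $D$-dimensional normed space contains an $\eta$-net of size at most $(3/\eta)^D$.

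**(E2) Gaussian processes.** Sudakov's inequality states that $H_2(S,\varepsilon)\le C\omega(S)^2/\varepsilon^2$. Dudley's inequality states that $\omega(S)\le C\int_0^\rho\sqrt{H_2(S,\eta)}\,d\eta$ when $S$ lies in a ball of radius $\rho$. If $S$ lies in the unit ball of a finite-dimensional subspace, then $\operatorname{Var}(\sup_SG)\le1$.

**(E3) Independent variables.** Let $\sigma$ be uniform on $\{\pm1\}^M$. Khintchine's inequality states that $\mathbb E|\sum_a\sigma_ax_a|\ge\|x\|_2/\sqrt2$. Talagrand's inequality states that a convex $\nu$-Lipschitz function $\varphi$ on $\mathbb R^M$ satisfies $\mathbb P(|\varphi(\sigma)-\mathbb E\varphi(\sigma)|\ge t)\le2e^{-ct^2/\nu^2}$. Hoeffding's inequality gives $\mathbb P(|\mu_n(Y)-\int_Yp|>t)\le2e^{-2nt^2}$ for each measurable set $Y$.

**(E4) Fano's inequality.** For probability measures $P,P'$ and an event $\mathcal E$,

$$P(\mathcal E)\log\frac1{P'(\mathcal E)}\le\mathrm{KL}(P\|P')+\log2.$$
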